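# A Short Proof That Optimal Adversarial Robustness Requires Test-Time Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In high-dimensional Bayesian linear regression, a predictor fitted before the test input arrives has asymptotically no better adversarial risk than the zero predictor, whereas a predictor adapted to the input does strictly better. This is the main theorem of *Test-Time Adaptation for Better Adversarial Robustness*, where it is derived from the Marchenko–Pastur law and several transforms of it. We give a short proof that assumes no result of random matrix theory. A single trace controls all three risks in the theorem, and summing one identity over the training points produces the quadratic equation for its limit. The limits hold almost surely and in $L^1$, under the original moment assumption and for every positive aspect ratio. The theorem's closing numerical inequality is false as printed, and we determine exactly when it holds.

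## 1 Introduction

Adversarial training returns one model for all future inputs. The paper *Test-Time Adaptation for Better Adversarial Robustness*, cited below as (TTA), quantifies the cost of this restriction. Its Theorem 3.1 computes three linear estimators and their limiting adversarial risks: adversarial training, the best fixed Bayesian estimator, and the Bayesian estimator adapted to the test input.

The original proof imports the Marchenko–Pastur law and the closed form of its Stieltjes transform. It differentiates the transform, evaluates three traces of squared resolvents, and combines them into natural risks and Lipschitz constants.

Much less is needed. The two fixed estimators tend to zero, and the risk of the adapted one is the minimum of a quadratic form. It remains to find the limit $q$ of one normalized trace. This limit solves
$$\lambda q=(1-q)(c-q),$$
and the equation can be read directly from the leverages of the training points. The contributions of this note are:

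1. We prove the formulas for all three estimators and all three risks, including the required trace limit, from elementary facts.
2. We identify that limit through an exact finite-sample identity, which also gives an explicit error bound.
3. We replace the theorem's closing inequality by a necessary and sufficient condition. Its constant $2/3$ is valid precisely for $\sigma^2/\tau^2<1/6$, while $1/3$ is valid on the whole stated range $\sigma^2/\tau^2\le1$.

## 2 Related Work

**Test-time Adaptation.** The model, the estimators and the limiting risks are due to (TTA). Its risk is a squared-loss version of the TRADES objective (Zhang et al., 2019). We use none of its lemmas.

**Ridge Regression.** Dobriban & Wager (2018) observe that the risk of Bayes-tuned ridge regression is a single resolvent trace, and they take its limit from random matrix theory. Our reduction to one trace is the adversarial counterpart of their observation. Mourtada & Rosasco (2022) analyze ridge regression by elementary leave-one-out arguments, obtaining risk bounds rather than exact limits. Summing leave-one-out identities to explain a fixed-point equation also appears in the study of linear multiuser receivers (Tse & Hanly, 1999; Tse & Zeitouni, 2000).

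**The Marchenko–Pastur Law.** The limit in our Lemma A.2 is a classical consequence of Marchenko & Pastur (1967). Rank-one updates and variance bounds for quadratic forms are the standard tools for it (Bai & Silverstein, 2010). Applying a stability estimate to an equation for the random trace itself is familiar from local laws (Erdős et al., 2009). We claim none of these ideas as new.

The closest short argument we know is that of Yaskov (2016), which proves the full law under weaker assumptions. It uses five bounds on complex resolvents, martingale concentration to close an equation for the mean, a subsequence and uniqueness argument, and the Stieltjes continuity theorem. Here one real identity and the factorization of a quadratic identify the limit. Concentration of the trace is used only afterwards, to pass from $L^1$ to almost sure convergence.

## 3 Theory of Test-Time Adaptation

Fix $\varepsilon,\sigma,\tau>0$ and put $\lambda_*=\sigma^2/\tau^2$. The training inputs $x_1,\dots,x_n$ and the test input $x$ are i.i.d. in $\mathbb R^d$. Their coordinates are i.i.d., with a law that may depend on $d$, and satisfy
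$$\mathbb E x^j=0,\qquad \mathbb E(x^j)^2=1/d,\qquad \mathbb E(\sqrt d\,x^j)^4\le M .$$
The responses are $y_i=x_i^\top\theta_*+\xi_i$ and $y=x^\top\theta_*+\xi$. Here $\theta_*\sim\mathcal N(0,\tau^2I)$, the noises are $\mathcal N(0,\sigma^2)$, and the inputs, the noises and $\theta_*$ are independent. Write $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, $Y=(y_1,\dots,y_n)^\top$ and $\mathbb E_X=\mathbb E[\,\cdot\mid X]$.

For a linear predictor, the adversarial term is
$$\sup_{\|x^\star-x\|<\varepsilon}(\theta^\top x^\star-\theta^\top x)^2=\varepsilon^2\|\theta\|^2 .$$
The definitions of (TTA) therefore take the following form.

**Definition 3.1** (Adversarial Risk). *For an estimator $\hat\theta$, which may depend on $(X,Y,x)$, let*
$$R(\hat\theta)=\mathbb E_X\big[(x^\top\hat\theta-x^\top\theta_*)^2+\varepsilon^2\|\hat\theta\|^2\big].$$

**Remark.** As in the computations of (TTA), the risk is averaged over the prior, the noise and the test input. The remarks after the proof cover conditioning on the test input as well.

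**Definition 3.2** (Three Estimators). *The adversarially trained, restricted Bayesian and adaptive Bayesian estimators are*
$$\begin{aligned}
\hat\theta_{AT}&=\arg\min_\theta\ \tfrac1n\|Y-X^\top\theta\|^2+\varepsilon^2\|\theta\|^2,\\
\hat\theta_{RB}&=\arg\min_\theta\ \mathbb E[(x^\top\theta-y)^2\mid X,Y]+\varepsilon^2\|\theta\|^2,\\
\hat\theta_{AB}&=\arg\min_\theta\ \mathbb E[(x^\top\theta-y)^2\mid X,Y,x]+\varepsilon^2\|\theta\|^2 .
\end{aligned}$$

**Theorem 3.1** (Linear Models). *Let $\hat\theta_{nat}=X(X^\top X+\lambda_*I)^{-1}Y$.*

*(i) The estimators are*
$$\hat\theta_{AT}=X(X^\top X+n\varepsilon^2I)^{-1}Y,\qquad \hat\theta_{RB}=\frac{\hat\theta_{nat}}{\varepsilon^2d+1},\qquad \hat\theta_{AB}=(xx^\top+\varepsilon^2I)^{-1}xx^\top\hat\theta_{nat}.$$

*(ii) Let $d\to\infty$ with $n/d\to c\in(0,\infty)$, and put $\Delta=(1+c+\lambda_*)^2-4c$. The three risks converge, almost surely and in $L^1$, to*
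$$R_{AT}=\tau^2,\qquad R_{RB}=\tau^2,\qquad R_{AB}=\tau^2\Big(1-\frac{1+c+\lambda_*-\sqrt\Delta}{2(\varepsilon^2+1)}\Big)<\tau^2 .$$

*(iii) For $0<\kappa<1$,*
$$R_{AB}<R_{RB}\Big(1-\frac{\kappa}{\varepsilon^2+1}\Big)\quad\Longleftrightarrow\quad \kappa\lambda_*<(1-\kappa)(c-\kappa).$$

**Remarks.** The formulas in (i) and (ii) are those of (TTA), which takes $c\in(0,1)$.

That paper also asserts the left-hand inequality of (iii) with $\kappa=2/3$, as $c\uparrow1$, for all $\lambda_*\le1$. This assertion contradicts its own formula for $R_{AB}$. For $\sigma=\tau=\varepsilon=1$, the ratio $R_{AB}/R_{RB}$ tends to $(1+\sqrt5)/4\approx0.81$, whereas the asserted upper bound is $2/3$.

Part (iii) gives the exact correction. The constant $2/3$ is valid if and only if $c>2/3+2\lambda_*$, so it is valid as $c\uparrow1$ if and only if $\lambda_*<1/6$. The constant $1/3$ is valid for every $\lambda_*\le1$ once $c>5/6$. The last display of the original proof also leads to $1/3$.

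## 4 Methodology

For $\lambda>0$, define
$$S=XX^\top,\qquad H_\lambda=S(S+\lambda I)^{-1},\qquad q_d(\lambda)=\tfrac1d\operatorname{Tr}H_\lambda,\qquad \gamma=n/d .$$
Since $0\preceq H_\lambda\preceq I$ and $H_\lambda$ has rank at most $n$, we have $0\le q_d\le\min(1,\gamma)$.

We compare $q_d$ with the smaller root of
$$p(t)=(1-t)(\gamma-t)-\lambda t,$$
which is
$$q(\gamma,\lambda)=\tfrac12\Big(1+\gamma+\lambda-\sqrt{(1+\gamma+\lambda)^2-4\gamma}\Big).$$
The polynomial $p$ is positive at $0$ and negative at both $1$ and $\gamma$. Hence $0<q<\min(1,\gamma)$, and the other root exceeds $1$.

Appendix A.1 writes $p(q_d)$ exactly as a weighted sum of small fluctuations, which forces $q_d$ to be close to $q$. Appendix A.2 shows that the fixed estimators vanish and that
$$R(\hat\theta_{AB})=\tau^2\Big(1-\frac{q_d(\lambda_*)}{1+\varepsilon^2}\Big)+O(d^{-1/2}).$$

For the almost sure statements only, we use the bounded differences inequality (McDiarmid, 1989). If a function $f$ of $n$ independent random vectors changes by at most $a$ when any one of them is replaced, then for all $s>0$,
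$$\mathbb P(|f-\mathbb Ef|\ge s)\le2\exp\big(-2s^2/(na^2)\big).$$

## 5 Conclusion

In the linear model, adapting to the test input lowers the limiting adversarial risk by $\tau^2q/(1+\varepsilon^2)$, where $q$ is the smaller solution of $\lambda_*q=(1-q)(c-q)$. Completing a square and summing the leverages prove this, without computing a spectral distribution.

## References

(TTA) *Test-Time Adaptation for Better Adversarial Robustness.* Manuscript. Theorem 3.1 and Appendices A.1–A.2.

Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices.* 2nd ed., Springer, 2010.

E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.*, 2018. arXiv:1507.03003.

L. Erdős, B. Schlein and H.-T. Yau. Local semicircle law and complete delocalization for Wigner random matrices. *Comm. Math. Phys.*, 2009.

V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.*, 1967.

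C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

D. Tse and S. Hanly. Linear multiuser receivers: effective interference, effective bandwidth and user capacity. *IEEE Trans. Inform. Theory*, 1999.

D. Tse and O. Zeitouni. Linear multiuser receivers in random environments. *IEEE Trans. Inform. Theory*, 2000.

P. Yaskov. A short proof of the Marchenko–Pastur theorem. *C. R. Math.*, 2016. arXiv:1506.04922.

H. Zhang, Y. Yu, J. Jiao, E. Xing, L. El Ghaoui and M. Jordan. Theoretically principled trade-off between robustness and accuracy. *ICML*, 2019.

## A Proofs of Theorems

### A.1 Preliminary: Quadratic Forms and the Sum of Leverages

Put $\delta_d=\sqrt{(M+1)/d}$. Note that $M\ge1$ by Jensen's inequality.

**Lemma A.1.** *If $A$ is deterministic and symmetric with $0\preceq A\preceq I$, then $\mathbb E\big(x^\top Ax-\frac1d\operatorname{Tr}A\big)^2\le\delta_d^2$.*

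*Proof.* The difference equals $\sum_jA_{jj}\big((x^j)^2-\frac1d\big)+2\sum_{j<k}A_{jk}x^jx^k$. The summands are orthogonal in $L^2$, so the second moment is at most $\max(M,2)\operatorname{Tr}(A^2)/d^2\le\delta_d^2$. $\square$

**Lemma A.2.** *For every $\lambda>0$,*
$$\mathbb E\,|q_d(\lambda)-q(\gamma,\lambda)|\le\frac{2\gamma\delta_d}{\lambda+|1-\gamma|}.\tag{1}$$
*If $d\to\infty$ and $\gamma\to c\in(0,\infty)$, then $q_d(\lambda)\to q(c,\lambda)$ and $\frac1d\operatorname{Tr}S\to c$, almost surely and in $L^1$.*

*Proof.* Let $G=(S+\lambda I)^{-1}$ and $G_i=(S-x_ix_i^\top+\lambda I)^{-1}$. Define
$$h_i=x_i^\top Gx_i,\qquad u_i=\lambda x_i^\top G_ix_i\ge0 .$$
The leverages $h_i$ sum to $dq_d$, and $\lambda\operatorname{Tr}G=d(1-q_d)$.

Applying $G_i-G=G_ix_ix_i^\top G$ to $x_i$ gives $Gx_i=(1-h_i)G_ix_i$. Therefore
$$\lambda h_i=(1-h_i)u_i ,$$
and in particular $0\le h_i<1$. Sum over $i$ and use $\frac1d\sum_i(1-h_i)=\gamma-q_d$. This gives the exact identity
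$$p(q_d)=\frac1d\sum_{i=1}^n(1-h_i)(1-q_d-u_i).\tag{2}$$

Since $0\preceq\lambda G_i\preceq I$, the same two formulas give
$$0\le\lambda\operatorname{Tr}G_i-d(1-q_d)=(1-h_i)\,\lambda x_i^\top G_i^2x_i\le(1-h_i)\,x_i^\top G_ix_i=h_i\le1 .\tag{3}$$
The matrix $\lambda G_i$ is independent of $x_i$. Lemma A.1 and (3) therefore yield $\mathbb E|1-q_d-u_i|\le\delta_d+1/d\le2\delta_d$. By (2), $\mathbb E|p(q_d)|\le2\gamma\delta_d$. With $q=q(\gamma,\lambda)$, we have
$$p(q_d)=(q-q_d)(1+\gamma+\lambda-q-q_d).$$
The last factor is at least $\lambda+|1-\gamma|$, because $q,q_d\le\min(1,\gamma)$. This proves (1), and $L^1$ convergence follows from the continuity of $q$.

By (3), the columns other than $x_i$ confine $q_d$ to an interval of length $1/d$. Thus $\mathbb P(|q_d-\mathbb Eq_d|\ge s)\le2e^{-2s^2d/\gamma}$, and Borel–Cantelli gives almost sure convergence.

Finally, $\frac1d\operatorname{Tr}S=\frac1d\sum_i\|x_i\|^2$ has mean $\gamma$ and variance at most $n\delta_d^2/d^2=O(d^{-2})$. These variances are summable, so it converges to $c$ in both senses. $\square$

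### A.2 Proof of Theorem 3.1

*Proof of (i).* Given $X$, the pair $(\theta_*,Y)$ is centered Gaussian, with
$$\mathbb E_X[\theta_*Y^\top]=\tau^2X,\qquad \mathbb E_X[YY^\top]=\tau^2(X^\top X+\lambda_*I).$$
Hence the posterior mean $m=\mathbb E[\theta_*\mid X,Y]$ equals $\hat\theta_{nat}$. The identity $X(X^\top X+aI)^{-1}=(S+aI)^{-1}X$, valid for $a>0$, then gives
$$\mathbb E_X[mm^\top]=\tau^2H_{\lambda_*}.\tag{4}$$

Up to terms free of $\theta$, each objective in Definition 3.2 is $\theta^\top(A+\varepsilon^2I)\theta-2b^\top\theta$, where respectively
$$(A,b)=(S/n,\ XY/n),\qquad(I/d,\ m/d),\qquad(xx^\top,\ xx^\top m).$$
This quadratic has minimizer $(A+\varepsilon^2I)^{-1}b$ and minimum $-b^\top(A+\varepsilon^2I)^{-1}b$. The three minimizers are the stated formulas. $\square$

*Proof of (ii) for $\hat\theta_{AT}$ and $\hat\theta_{RB}$.* Suppose $\hat\theta$ depends only on $(X,Y)$, and let $N=\mathbb E_X\|\hat\theta\|^2$. Averaging over $x$ gives $R(\hat\theta)=\frac1d\mathbb E_X\|\hat\theta-\theta_*\|^2+\varepsilon^2N$. By Cauchy–Schwarz,
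$$|R(\hat\theta)-\tau^2|\le(\varepsilon^2+1/d)N+2\tau\sqrt{N/d}.$$
It suffices to show that $N\to0$ almost surely and in $L^1$.

For $\hat\theta_{AT}$, fix an integer $t\ge1$ and put $\mu=n\varepsilon^2$. Once $\mu\ge t$, every eigenvalue $s$ of $S$ satisfies $(s+\mu)^2\ge\mu(s+t)$. Summing over eigenvalues with multiplicity,
$$N=\tau^2\sum_s\frac{s(s+\lambda_*)}{(s+\mu)^2}\le\frac{\tau^2}{\mu}\sum_s\frac{s(s+\lambda_*)}{s+t}=\frac{\tau^2}{\gamma\varepsilon^2}\Big[\tfrac1d\operatorname{Tr}S-(t-\lambda_*)q_d(t)\Big].$$
By Lemma A.2, the bracket converges in both senses to $c-(t-\lambda_*)q$, where $q=q(c,t)$. Now let $t\to\infty$. The equation $tq=(1-q)(c-q)\le c$ gives first $q\to0$ and then $tq\to c$. Hence $N\to0$ in both senses.

For $\hat\theta_{RB}$, equation (4) gives $N\le\tau^2d/(\varepsilon^2d+1)^2\to0$. $\square$

*Proof of (ii) for $\hat\theta_{AB}$.* Put $r=\|x\|^2$ and $H=H_{\lambda_*}$. The minimum of the third quadratic is $-(x^\top m)^2\,r/(r+\varepsilon^2)$. Adding back $\mathbb E_X(x^\top\theta_*)^2=\tau^2$ and using (4), we obtain
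$$R(\hat\theta_{AB})=\tau^2\Big(1-\mathbb E_X\Big[x^\top Hx\,\frac r{r+\varepsilon^2}\Big]\Big).$$
We have $0\le x^\top Hx\le r$ and
$$\Big|\frac r{r+\varepsilon^2}-\frac1{1+\varepsilon^2}\Big|\le\frac{|r-1|}{r+\varepsilon^2}.$$
Since $\mathbb E_X[x^\top Hx]=q_d(\lambda_*)$, it follows that for every $X$,
$$\Big|R(\hat\theta_{AB})-\tau^2\Big(1-\frac{q_d(\lambda_*)}{1+\varepsilon^2}\Big)\Big|\le\tau^2\,\mathbb E|r-1|\le\tau^2\delta_d .$$
Lemma A.2 gives $q_d(\lambda_*)\to q(c,\lambda_*)=\frac12(1+c+\lambda_*-\sqrt\Delta)>0$, which is the claim. $\square$

*Proof of (iii).* By (ii), the left-hand inequality says that $\kappa<q(c,\lambda_*)$. Take $(\gamma,\lambda)=(c,\lambda_*)$ in $p$. Its larger root exceeds $1>\kappa$, so this is equivalent to $p(\kappa)>0$, which is the right-hand inequality. $\square$

**Remarks.** The argument covers two other readings of the statement.

1. *Conditioning on the test input.* If the risk is conditioned on $(X,x)$, the same limits hold in probability. The adaptive risk is then $\tau^2\big(r-x^\top Hx\cdot r/(r+\varepsilon^2)\big)$, and Lemma A.1 gives $r\to1$ and $x^\top Hx-q_d(\lambda_*)\to0$. A fixed estimator has risk within $(r+\varepsilon^2)N+2\tau r\sqrt N$ of $\tau^2r$.

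2. *Noiseless responses.* If $\sigma=0$ and $c<1$, read $(X^\top X)^{-1}$ as a pseudoinverse and $H_0$ as the orthogonal projection onto the range of $X$. Both (1) and the bounded differences property survive the limit $\lambda\downarrow0$. Lemma A.2 therefore holds at $\lambda=0$, with $q(c,0)=c$ and the larger root equal to $1$, and the rest of the proof applies.
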